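# Detecting infeasibility in polylogarithmically many iterations for symmetric cones and Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract** The stopping criteria of Pólik and Terlaky yield an $\varepsilon$-solution of a conic problem, or a lower bound $\rho$ on the norm of its primal or dual feasible solutions, within $O(\sqrt\vartheta\log(\rho/\varepsilon))$ iterations, where $\vartheta$ is the barrier parameter. The factor $\sqrt\vartheta$ is also present in the known average-case bounds. We remove it, on average, for all symmetric cones. If the $m\times n$ constraint matrix is standard Gaussian, with any $m\le n$ and any fixed nonzero right-hand side, then our path-following method returns a strictly feasible point or an exact Farkas certificate after $O(\log^{3/2}n)$ expected iterations. It solves $O(\log^{5/2}n)$ linear systems in expectation, in exact arithmetic. If all the data are Gaussian, the conclusion of Pólik and Terlaky is reached with $O(\log^{5/2}n+\log(\rho/\varepsilon))$ linear systems in expectation. Their worst-case bound is retained but not improved.

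**Keywords** stopping criteria · infeasibility · symmetric cones · average-case complexity · Kac–Rice formula

**Mathematics Subject Classification (2020)** 90C51, 90C22, 60D05

## 1 Introduction

A solver that is given an infeasible problem should say so quickly and support the verdict with a certificate. For interior point methods, the number of iterations that theory allows for this task grows like a power of the problem size. We show that for symmetric cones and Gaussian data a power of its logarithm suffices on average.

Let $\mathcal K\subset\mathbb R^n$, $n\ge2$, be a symmetric cone, that is, a closed convex cone that is homogeneous and self-dual. Products of orthants, second-order cones and semidefinite cones are the main examples. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{int}\mathcal K$. Given $A\in\mathbb R^{m\times n}$ with independent rows, consider

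$$\min\{c^Tx:\ Ax=b,\ x\succeq0\}\tag{P}$$

and

$$\max\{b^Ty:\ A^Ty+s=c,\ s\succeq0\}.\tag{D}$$

A vector $y$ with $A^Ty\preceq0$ and $b^Ty=1$ proves that (P) is infeasible. Pólik and Terlaky [18], extending work of Todd and Ye [22], showed that an approximate certificate of this kind bounds the norm of feasible solutions from below. For symmetric cones and Euclidean norms their complexity theorem reads as follows.

**Theorem 1.1 ([18, Theorem 3.3])** *Let $0<\varepsilon\le1\le\rho$, let $\vartheta\le n$ be the rank of $\mathcal K$, and put $D=2+\|A\|_F+\|b\|+\|c\|$. After solving $O(\sqrt\vartheta\log(nD\rho/\varepsilon))$ linear systems, a path-following method for the self-dual embedding produces one of the following:*

- (O1) *$x,s\succeq0$ and $y$ such that $\|Ax-b\|$, $\|A^Ty+s-c\|$ and $c^Tx-b^Ty$ are at most $\varepsilon$;*
- (O2) *a certificate that every feasible $x$, or every feasible $s$, has norm at least $\rho$.*

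The same square root occurs in the infeasibility detectors of [10, 17]. Weighted barriers replace it by $\sqrt m$, up to logarithms, for linear [12] and semidefinite [19] problems. For Gaussian data, however, the transition from feasibility to infeasibility takes place at $m=n/2+O(\sqrt n)$ [3], where this gives no gain.

Average-case analyses such as [2, 4], and the smoothed analysis in [8], estimate the logarithmic factor of a worst-case bound and keep the polynomial factor. The best expected bound we know of for deciding feasibility, uniformly in $m$, is $O(\sqrt\vartheta\log n)$ iterations. It follows from the algorithm of [23] and the condition number estimates of Amelunxen and Bürgisser [2].

Mizuno, Todd and Ye [15] anticipated much smaller counts by treating the scaled constraint space as freshly random at each iteration. That argument is heuristic, because the iterates depend on the data. The average curvature bounds of [7] are rigorous, but they do not give a polylogarithmic iteration count.

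We determine the dependence between a path point and the data exactly, and obtain two results.

1. For standard Gaussian $A$, any $1\le m\le n$ and any fixed $b\ne0$, the feasibility of (P) is decided with an exact certificate in $O(\log^{3/2}n)$ expected iterations. The expected number of linear systems, corrector steps included, is $O(\log^{5/2}n)$. No parameter $\rho$ or $\varepsilon$ is needed (Corollary 3.1).
2. For $m<n$, the conclusion of Theorem 1.1 can be reached with the same worst-case bound and, for standard Gaussian $(A,b,c)$, with $O(\log^{5/2}n+\log(\rho/\varepsilon))$ linear systems in expectation (Theorem 3.3). This second result also uses the fact that Gaussian problems are rarely both primal and dual feasible.

"Standard Gaussian" means that the entries are independent $N(0,1)$ variables. Arithmetic and spectral decompositions are assumed to be exact. The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute.

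We need some facts about symmetric cones, see [9]. The space $\mathbb R^n$ is an orthogonal sum of simple Euclidean Jordan algebras, called blocks, and $\mathcal K$ is the cone of squares. In a block of dimension $n_k$ and rank $r_k$ we scale the product so that primitive idempotents have squared norm $n_k/r_k$. This does not change the cone.

Every $x$ has a spectral decomposition $x=\sum_ix_ie_i$. We call $w_i=\|e_i\|^2\ge1$ the weight of the eigenvalue $x_i$. The identity $e=\sum_ie_i$ has $\|e\|^2=n$. We put $\|x\|_\infty=\max_i|x_i|\le\|x\|$, and $\varphi(x)=\sum_i\varphi(x_i)e_i$ for a scalar function $\varphi$.

The idempotents split $\mathbb R^n$ into orthogonal Peirce spaces $E_{ij}$, $i\le j$, of dimensions $d_{ij}$. Here $d_{ii}=1$, and $d_{ij}=0$ across blocks. For distinct indices in one block, $d_{ij}$ is a positive integer that depends only on the block.

The quadratic representation $U_x$ acts on $E_{ij}$ as multiplication by $x_ix_j$. It satisfies $U_{U_xz}=U_xU_zU_x$, and for $x\succ0$ it is an automorphism of $\mathcal K$. The derivative of $x\mapsto\varphi(x)$ acts on $E_{ij}$ as the divided difference of $\varphi$ at $x_i,x_j$ [20]. Hence this map has the same Lipschitz constant as $\varphi$. Finally,

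$$F(x)=-\sum_iw_i\log x_i$$

is self-concordant, with gradient $-x^{-1}$ and Hessian $U_x^{-1}$.

## 2 A Gaussian comparison theorem

**Definition 2.1** For a positive definite matrix $Q$ and $t>0$, let

$$\Theta_Q(t)=t+\operatorname{Tr}t(Q+tI)^{-1},\qquad \Sigma_Q(t)=t\,\Theta_Q'(t)=t+\operatorname{Tr}tQ(Q+tI)^{-2}.$$

By eigenvalue interlacing, each quantity changes by at most 1 when a positive semidefinite matrix of rank one is added to $Q$. The same holds when $Q$ is replaced by its Schur complement on a hyperplane.

Let $f$ be a strongly convex $C^2$ function on an open convex subset of $\mathbb R^n$, tending to infinity at the boundary. Assume that its minimizer is not 0. Let $A$ be a standard Gaussian $m\times n$ matrix, $m,n\ge2$, and put $W=A^TA$. For the minimizer $x$ of $f(x)+\frac12\|Ax\|^2$, define

$$\zeta=-\nabla f(x),\qquad\sigma=\sqrt{\zeta^Tx},\qquad\kappa=\frac{\sqrt m\,\sigma}{\|x\|},\qquad g=\frac{\nabla f(x)+\kappa x}{\sigma}.\tag{2.1}$$

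Then $\zeta=Wx$ and $\sigma=\|Ax\|$. Almost surely $\sigma>0$, since otherwise $A$ would annihilate the minimizer of $f$. The matrix $W'=W-\zeta\zeta^T/\sigma^2$ annihilates $x$.

**Theorem 2.1 (Law of the minimizer)**

(a) *The law of $g$ has density $O(\sqrt m)$ with respect to the standard Gaussian measure.*

(b) *Let $Q=\nabla^2f(x)$ and $\ell\ge1$. With probability $1-O(\sqrt m\,e^{-\ell})$,*

$$|\Theta_Q(\kappa)-m|\lesssim\sqrt{\ell\,\Sigma_Q(\kappa)}+\ell.\tag{2.2}$$

(c) *Given $x$, suppose that an event for $W'$ has probability $p$ under the Wishart law on $x^\perp$ with $m-1$ degrees of freedom. Then its true conditional probability is at most $m\sqrt p$.*

*Proof* We use the Kac–Rice formula, which has been applied to random minimizers before, for example in [5]. We compare the resulting density with Gordon's auxiliary problem, known from [21].

The formulas (2.1) make sense on the open set $\Omega=\{x:\nabla f(x)^Tx<0\}$. For $x\in\Omega$ put $\hat x=x/\|x\|$ and

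$$P=I-\hat x\hat x^T,\qquad Q_0=\nabla^2f(x)+\zeta\zeta^T/\sigma^2,\qquad T_t=Q_0+tP.\tag{2.3}$$

Let $Q_1$ be the Schur complement of $Q_0$ on $x^\perp$, and let $c_1,\dots,c_{n-1}$ be its eigenvalues.

First let $x$ be deterministic. Splitting off the direction of $A\hat x$ in $\mathbb R^m$ gives

$$W=(\chi\hat x+\gamma)(\chi\hat x+\gamma)^T+W'.$$

Here $\chi^2$ is chi-square with $m$ degrees of freedom, $\gamma$ is standard Gaussian on $x^\perp$, and $W'$ is Wishart on $x^\perp$ with $m-1$ degrees of freedom. These three are independent.

Since $Wx=\|x\|\chi(\chi\hat x+\gamma)$, the condition $Wx=\zeta$ fixes $\chi=\sigma/\|x\|$ and $\gamma=P\zeta/\sigma$, and it leaves the law of $W'$ unchanged. It also gives $\kappa=\sqrt m\chi$ and $g=(\sqrt m-\chi)\hat x-\gamma$. With $\phi_k$ denoting the standard Gaussian density in dimension $k$, the density of $Wx$ at $\zeta$ is

$$p_x(\zeta)=\frac{\chi^{m-1}e^{-\chi^2/2}\,\phi_{n-1}(\gamma)}{2^{m/2}\Gamma(m/2)\,\sigma^n}
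=\frac{\sqrt{2\pi}\,e^{m/2}m^{-(m-1)/2}}{2^{m/2}\Gamma(m/2)}\;\kappa^{m-1}e^{-\kappa}\,\frac{\phi_n(g)}{\sigma^n}.\tag{2.4}$$

For every $W$, the map $x\mapsto\nabla f(x)+Wx$ is a diffeomorphism onto $\mathbb R^n$. Let $x_z$ be the preimage of $z$. Let $\Psi(x,W)$ be bounded and continuous, and zero for $x$ outside a compact subset of $\Omega$. Changing variables and taking expectations gives, for almost every $z$ near 0,

$$\mathbb E\,\Psi(x_z,W)=\int p_x(\zeta+z)\,\mathbb E\big[\Psi(x,W)\det(\nabla^2f(x)+W)\mid Wx=\zeta+z\big]\,dx.$$

Both sides are continuous at $z=0$, the right one by the explicit description above. Therefore the minimizer has density $p_x(\zeta)\,\mathbb E\det(Q_0+W')$ on $\Omega$. Moreover, given the minimizer, the law of $W'$ is the Wishart law weighted by

$$\det(Q_0+W')=(\hat x^TQ_0\hat x)\sum_J\det(W'_{JJ})\prod_{i\notin J}c_i.\tag{2.5}$$

The principal minors are taken in an eigenbasis of $Q_1$, and only sets with $|J|\le m-1$ contribute.

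Under the Wishart law, $\det W'_{JJ}$ is a product of independent chi-square variables with $m-1,\dots,m-|J|$ degrees of freedom. Its mean is $(m-1)!/(m-1-|J|)!$. The ratio of its second moment to its squared mean is at most $\prod_{k=1}^{m-1}(k+2)/k\le m^2$. By Minkowski's inequality, the $L^2$ norm of (2.5) is at most $m$ times its mean. The Cauchy–Schwarz inequality now proves (c).

Let $Y$ be the sum of a Poisson variable of mean $\kappa$ and Bernoulli variables of means $\kappa/(c_i+\kappa)$, all independent. Put $\varpi(x)=\Pr\{Y=m-1\}$. We have $\det T_\kappa=(\hat x^TQ_0\hat x)\prod_i(c_i+\kappa)$, so taking the mean of (2.5) yields

$$\kappa^{m-1}e^{-\kappa}\,\mathbb E\det(Q_0+W')=(m-1)!\;\varpi(x)\det T_\kappa.$$

Together with (2.4), this shows that the density of the minimizer is

$$C_m\,\varpi(x)\,\phi_n(g(x))\,\frac{\det T_\kappa}{2\sigma^n},\qquad
C_m=\frac{2\sqrt{2\pi}\,e^{m/2}\,\Gamma(m)}{m^{(m-1)/2}\,2^{m/2}\,\Gamma(m/2)}.\tag{2.6}$$

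Stirling's formula gives $C_m=O(\sqrt m)$.

The map $x\mapsto g(x)$ is injective on $\Omega$. Indeed, $\sqrt m\|x\|-g^Tx=\sigma>0$, and so (2.1) says that $x$ minimizes the strictly convex function

$$z\mapsto f(z)+\tfrac12\big(\sqrt m\|z\|-g^Tz\big)_+^2.$$

Differentiating $g=\sqrt m\hat x-\zeta/\sigma$, we find that its Jacobian matrix is

$$\frac1\sigma\Big(I-\frac{\zeta x^T}{2\sigma^2}\Big)T_\kappa,$$

with determinant $\det T_\kappa/(2\sigma^n)$. By (2.6), the density of $g$ relative to the Gaussian measure is thus $C_m\varpi\le C_m$ on $g(\Omega)$, and zero elsewhere. This proves (a).

It also shows that $\varpi(x)>2e^{-\ell}$ except with probability at most $2C_me^{-\ell}$. The variable $Y$ has mean $\Theta_{Q_1}(\kappa)$ and variance $\Sigma_{Q_1}(\kappa)$. By Bernstein's inequality, $\varpi(x)>2e^{-\ell}$ implies

$$|m-1-\Theta_{Q_1}(\kappa)|\le\sqrt{2\ell\,\Sigma_{Q_1}(\kappa)}+\ell.$$

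Replacing $Q_1$ by $Q$ changes $\Theta$ and $\Sigma$ by at most 2, which proves (b). □

### 2.1 The geometry of random problems

From now on $\ell=20\log n$. Let $n'$ be the total dimension of the blocks of rank at least two. The remaining $n-n'$ blocks are one-dimensional, and we call them scalar.

**Lemma 2.1 (Spectrum of a Gaussian vector)** *If $z$ is a centered Gaussian vector with covariance at most $I$, then $\|z\|_\infty\lesssim\sqrt\ell$ with probability at least $1-ne^{-\ell}$.*

*Furthermore, there are absolute constants $R>1$ and $c_0>0$ such that, with $\mathcal I=[1/R,R]$, a standard Gaussian vector $g$ has the following properties with probability $1-O(ne^{-\ell})$.*

1. *$\|g\|_\infty\lesssim\sqrt\ell$ and $\|g\|^2\le2n$.*
2. *The eigenvalues in $\mathcal I$ have total weight at least $c_0n$, and so do those in $-\mathcal I$.*
3. *The sum $\Delta$ of $d_{ij}$ over the pairs with one eigenvalue in $\mathcal I$ and the other in $-\mathcal I$ is at least $c_0n'-\ell$.*
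4. *For every $\omega>0$, at least $c_0(n-n')\min\{1,\omega\}-\ell$ scalar blocks have $|g_i|\le\omega$.*

We call a vector with these four properties *typical*.

*Proof* Let $g^{(k)}$ be the component of $g$ in block $k$. Then $\mathbb E\|g^{(k)}\|_\infty\lesssim1$. For $r_k\le3$ this follows from $\|g^{(k)}\|_\infty^2\le(r_k/n_k)\|g^{(k)}\|^2$. For larger rank, $g^{(k)}$ is a real, complex or quaternionic Gaussian Hermitian matrix of order $r_k$ with entries of variance $O(1/r_k)$, and the bound is the standard estimate of its norm.

In law, $g$ is the sum of $z$ and an independent centered Gaussian vector. Jensen's inequality therefore gives $\mathbb E\|z^{(k)}\|_\infty\lesssim1$. Gaussian concentration and a union bound prove the first assertion and property 1.

The expected empirical eigenvalue distribution of a block is symmetric. Its second moment is 1 and its fourth moment is $O(1)$. Let $\varphi(t)=\operatorname{dist}(t,\mathbb R\setminus\mathcal I)$. Since $\varphi(t)^2\ge t^2-2t/R$ on $[0,R/2]$, a sufficiently large $R$ gives $\mathbb E\|\varphi(\pm g^{(k)})\|^2\ge n_k/4$ in every block.

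The functions $\|\varphi(\pm g)\|$ are 1-Lipschitz, so they exceed $\sqrt n/4$ except with probability exponentially small in $n$. As $\varphi\le R$, property 2 follows.

The same argument applies within one large block. It gives $\gtrsim r_k$ eigenvalues in each of $\pm\mathcal I$, so the contribution $\Delta_k$ of this block to $\Delta$ is $\gtrsim n_k$, except with probability exponentially small in $n_k$. For each of the finitely many remaining types of rank at least two, $\Delta_k\ge1$ with positive probability. Hence $\mathbb Ee^{-\Delta_k}\le e^{-c_0n_k}$ for all blocks of rank at least two, if $c_0$ is small enough. Independence and Markov's inequality give property 3.

The count in property 4 is binomial, with success probability $\gtrsim\min\{1,\omega\}$. Apply the same exponential moment bound to the powers of two in $[1/(2n),1]$, then use monotonicity in $\omega$ and decrease $c_0$. For $\omega<1/n$ the claim is trivial. □

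Our algorithm decides between the two mutually exclusive homogeneous systems

$$Ax=0,\quad x\succ0\tag{H$_P$}$$

and

$$A^Ty\succ0.\tag{H$_D$}$$

Let $\mathcal B=\{x\succeq0:e^Tx=\sqrt n\}$, and let $\delta$ be the distance from 0 to the boundary of $A\mathcal B\subset\mathbb R^m$. Since $\|x\|\le e^Tx$ on $\mathcal K$, the points of $\mathcal B$ have norm at most $\sqrt n$. In particular, $\delta\le\sqrt n\|A\|$.

**Lemma 2.2 (Distance to ill-posedness)**

(a) *If $A$ is standard Gaussian, then $\Pr\{\delta\le t\}\le8m^{1/4}t$ for all $t>0$.*

(b) *Let $x\succ0$, $\lambda>0$ and $\lambda x+A^TAx\succeq0$. Then*

$$\delta\|x\|\le\sqrt n\,\|Ax\|\quad\text{if }0\notin A\mathcal B,\qquad\quad \delta\|Ax\|\le\sqrt n\,\lambda\|x\|\quad\text{if }0\in A\mathcal B.$$

*Proof* Part (a) follows the approach of [8]. The set $A\mathcal B$ is a convex set determined by the restriction of $A$ to $e^\perp$, translated by the independent standard Gaussian vector $Ae/\sqrt n$. By Ball's theorem [6], every convex body in $\mathbb R^m$ has Gaussian surface area at most $4m^{1/4}$. Integrating over the inner and outer parallel bodies gives (a).

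The first inequality in (b) holds because $\sqrt n\,x/e^Tx\in\mathcal B$. For the second, we may assume $y=Ax\ne0$. The ball of radius $\delta$ lies in $A\mathcal B$, so $Az=-\delta y/\|y\|$ for some $z\in\mathcal B$. Then $0\le z^T(\lambda x+A^Ty)\le\sqrt n\lambda\|x\|-\delta\|y\|$. □

## 3 Stopping criteria for a regularized model

We introduce a path, bound its speed, and then follow it until one of the homogeneous systems is solved.

### 3.1 The regularized model

For $\lambda>0$ let $x(\lambda)$ be the minimizer of

$$\Phi_\lambda(x)=F(x)+\tfrac\lambda2\|x\|^2+\tfrac12\|Ax\|^2.$$

With $W=A^TA$, the point $x=x(\lambda)$ satisfies

$$x^{-1}=\lambda x+Wx,\qquad\lambda\|x\|^2+\|Ax\|^2=n.\tag{3.1}$$

For the orthant this is the matrix scaling equation of Khachiyan and Kalantari [11], applied to $\lambda I+W$. Put $H=U_x^{-1}$ and

$$\dot x=-\lambda\frac{dx}{d\lambda}=\lambda(H+\lambda I+W)^{-1}x,\qquad V(\lambda)=\|H^{1/2}\dot x\|_\infty.\tag{3.2}$$

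The automorphism $H^{1/2}$ maps $x$ to $e$, so $-V(\lambda)x\preceq\dot x\preceq V(\lambda)x$.

**Theorem 3.1 (Speed of the path)** *For all $A$ and $\lambda$ we have $V(\lambda)\le\sqrt n$. There is an absolute constant $C_1$ such that, if $A$ is standard Gaussian and $\sqrt n\le m<n$, then for every fixed $\lambda>0$*

$$\Pr\Big\{V(\lambda)>C_1\sqrt\ell\ \text{ and }\ \delta\ge\ell^4/\sqrt{mn}\Big\}=O(n^{-2}).$$

*Proof* If $T-H-\lambda I$ is positive semidefinite, then (3.1) gives

$$\|H^{1/2}\lambda T^{-1}x\|^2\le\lambda^2x^TT^{-1}x\le\lambda\|x\|^2\le n.\tag{3.3}$$

This proves the first claim. For the second we may assume that $n$ is large. We apply Theorem 2.1 first to $x$ and then to $\dot x$.

*Step 1: the path point.* Take $f=F+\frac\lambda2\|\cdot\|^2$ and use the notation (2.1) and (2.3). Write $\Theta,\Sigma$ for the functions belonging to $Q=H+\lambda I$. Put

$$\nu=\lambda+\kappa,\qquad\xi=\sqrt\nu\,x,\qquad\omega=\sqrt\nu/\sigma.$$

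The definition of $g$ becomes

$$\xi-\xi^{-1}=g/\omega.\tag{3.4}$$

Let $\chi=\sigma/\|x\|$. By (3.1), $n=\sigma^2(1+\lambda/\chi^2)$. By Lemma 2.2(b), $\delta\le\sqrt n(\chi+\lambda/\chi)$. Hence

$$\omega^2\ge\frac{\kappa}{\sigma^2}=\frac{\sqrt m}{n}\Big(\chi+\frac\lambda\chi\Big)\ge\frac{\delta\sqrt m}{n^{3/2}},$$

and $\delta\ge\ell^4/\sqrt{mn}$ implies $\omega\ge\ell^2/n$.

Call $x$ *good* if $g$ is typical, (2.2) holds and $\omega\ge\ell^2/n$. These conditions depend on $x$ alone. The first two fail with probability $O(n^{-2})$, by Theorem 2.1(a),(b) and Lemma 2.1. It therefore suffices to bound the conditional probability of $V(\lambda)>C_1\sqrt\ell$ for a fixed good $x$.

*Step 2: the variance $\Sigma(\kappa)$ is large.* Let $\pi(t)=t/(1+t)^2$ and

$$S=\operatorname{Tr}\nu H(H+\nu I)^{-2}=\sum_{i\le j}d_{ij}\,\pi(\xi_i\xi_j).$$

By (3.4), $\pi(\xi_i^2)=\omega^2/(g_i^2+4\omega^2)$, which is at least $1/5$ when $|g_i|\le\omega$.

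We also have $\xi_i=r(g_i/\omega)$, where $r(t)=(t+\sqrt{t^2+4})/2$. This function satisfies $r(-t)=1/r(t)$, and $r(t)\le r(at)\le a\,r(t)$ for $t\ge0$, $a\ge1$. Consequently $\xi_i\xi_j\in[R^{-2},R^2]$ whenever $g_i\in\mathcal I$ and $g_j\in-\mathcal I$.

Properties 3 and 4 now give $S+\ell\gtrsim n'+(n-n')\min\{1,\omega\}$. Since $\omega\ge\ell^2/n$, it follows that

$$S\gtrsim n\min\{1,\omega\}\ge\ell^2,\qquad\sum_iw_i\,\pi(\xi_i^2)\le S+\frac{n'}4\lesssim S.\tag{3.5}$$

We claim that

$$\Sigma(\kappa)\ge\frac\kappa\nu S,\qquad\Sigma(\kappa)\gtrsim\ell^2.\tag{3.6}$$

The first inequality is immediate from the definitions, and it implies the second if $\kappa\ge\lambda$. If $\kappa<\lambda$, all eigenvalues of $Q$ exceed $\kappa$, so $\Theta(\kappa)\le2\Sigma(\kappa)$. Then (2.2) and $m\ge\sqrt n$ give $\Sigma(\kappa)\gtrsim\sqrt n\ge\ell^2$.

*Step 3: the derivative.* Until the last paragraph of the proof, let $W'$ have the unweighted Wishart law on $x^\perp$ with $m-1$ degrees of freedom. By (3.2), $\dot x$ minimizes

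$$\tfrac12z^TQ_0z-\lambda x^Tz+\tfrac12z^TW'z.$$

Minimize the first two terms over the component of $z$ along $x$. The result is a quadratic function $f_1(u)=\frac12u^TQ_1u-a^Tu+\text{const}$ on $x^\perp$, and $u=P\dot x$ minimizes $f_1(u)+\frac12u^TW'u$.

If $a=0$, then $\dot x$ is a multiple of $x$, and (3.3) gives $V(\lambda)\le1$. Otherwise Theorem 2.1 applies to $f_1$, with dimensions $m-1$ and $n-1$. It provides $\sigma',\kappa'>0$ and $g'\in x^\perp$ such that

$$W'u=\kappa'u-\sigma'g',\qquad u^TW'u=\sigma'^2.\tag{3.7}$$

Except with probability $O(\sqrt m\,e^{-\ell})$, the number $\kappa'$ satisfies (2.2) for $Q_1$ and $m-1$. By interlacing, it then satisfies (2.2) for $Q$ and $m$, with a larger constant. We show that in this case

$$\kappa/2\le\kappa'\le2\kappa.\tag{3.8}$$

We have $d\Theta/d\log t=\Sigma$ and $|d\log\Sigma/d\log t|\le1$. Let $\Sigma^*=\max\{\Sigma(\kappa),\Sigma(\kappa')\}$. If (3.8) failed, integration from the endpoint attaining this maximum would give

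$$\Sigma^*/2\le|\Theta(\kappa')-\Theta(\kappa)|\lesssim\sqrt{\ell\Sigma^*}+\ell.$$

This would imply $\Sigma^*\lesssim\ell$, contrary to (3.6).

For $t>0$ define

$$q_t=t(Q_1+tI)^{-1},\qquad a_t=q_ta,\qquad B_t=\sqrt t\,H^{1/2}T_t^{-1}P.$$

The Schur complement formula gives $q_t=tPT_t^{-1}P$ on $x^\perp$ and $a_t=t\lambda PT_t^{-1}x$. Since $T_t$ dominates both $H$ and $tP$, we have $\|B_t\|\le1$.

Put $u_0=\lambda T_{\kappa'}^{-1}x$. By (3.7), $T_{\kappa'}\dot x=\lambda x+\sigma'g'$, and therefore

$$H^{1/2}\dot x=H^{1/2}u_0+\frac{\sigma'}{\sqrt{\kappa'}}\,B_{\kappa'}g'.\tag{3.9}$$

If $g'$ were standard Gaussian, then with probability $1-O(n^2e^{-\ell})$ we would have, for all $t\in[\kappa/2,2\kappa]$,

$$\|B_tg'\|_\infty\lesssim\sqrt\ell,\qquad|a_t^T(2q_t-I)g'|\lesssim\sqrt\ell\,\|a_t\|,\qquad t+g'^Tq_t(I-q_t)g'\ge\tfrac14\Sigma(\kappa).\tag{3.10}$$

For a fixed $t$, the first two estimates follow from Lemma 2.1 and the scalar Gaussian tail. Impose them at $n$ equally spaced values of $\log t$, together with $\|g'\|\le2\sqrt n$. They extend to the whole interval, because the derivatives of $q_t$, $a_t$ and $B_t$ with respect to $\log t$ are $q_t(I-q_t)$, $(I-q_t)a_t$ and $B_t(\frac12I-q_t)$.

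The left side of the third estimate is at least half its value at $t=\kappa$. By the lower tail bound for Gaussian quadratic forms, that value is at least $\Sigma_{Q_1}(\kappa)-2\sqrt{\ell\,\Sigma_{Q_1}(\kappa)}$ with probability at least $1-e^{-\ell}$. By (3.6), this exceeds $\Sigma(\kappa)/2$.

Theorem 2.1(a) transfers these estimates to the actual $g'$. Thus (3.8) and (3.10) hold with probability $1-O(n^{-17})$, and we assume them from now on.

*Step 4: the first term of (3.9).* Let $\mu=(\lambda+\kappa')/\nu\in[1/2,2]$. The matrix $T_{\kappa'}-H-\mu\nu I$ has its range in the span of $x$ and $x^{-1}$, so $(H+\mu\nu I)u_0$ lies in that span. It follows that, for some scalars $\alpha$ and $\beta$,

$$H^{1/2}u_0=\sum_i(\alpha+\beta\psi_i)e_i,\qquad\psi_i=\frac{\xi_i^2-1}{1+\mu\xi_i^2}.$$

By (3.4), $\psi_i$ equals $g_i/\sqrt{g_i^2+4\omega^2}$ times a factor in $[1/2,2]$.

By (3.3) and property 2, there are indices $i,j$ with $g_i\in\mathcal I$ and $g_j\in-\mathcal I$ for which $\alpha+\beta\psi_i$ and $\alpha+\beta\psi_j$ are $O(1)$. Both $\psi_i$ and $-\psi_j$ are $\gtrsim1/(1+\omega)$. Hence $|\alpha|\lesssim1$ and $|\beta|\lesssim1+\omega$. For every index, $|\psi_i|\le2\min\{1,|g_i|/\omega\}$, and so

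$$\|H^{1/2}u_0\|_\infty\lesssim1+\|g\|_\infty\lesssim\sqrt\ell.\tag{3.11}$$

Subtracting a multiple of $x$ from $u_0$ shows that, for every real $\gamma$,

$$\nu\|Pu_0\|^2\le\beta^2\sum_iw_i\,\xi_i^2(\psi_i-\gamma)^2.$$

If $\omega\le1$, take $\gamma=1/\mu$, for which $\xi_i^2(\psi_i-\gamma)^2\le36\,\pi(\xi_i^2)$. If $\omega>1$, take $\gamma=0$. Then $|\xi_i\psi_i|\le2|g_i|/\omega$, and the right side is $O(\|g\|^2)=O(n)$. In both cases (3.5) yields $\nu\|Pu_0\|^2\lesssim S$. By (3.6) and (3.8),

$$\kappa'\|Pu_0\|^2\lesssim\Sigma(\kappa).\tag{3.12}$$

*Step 5: the second term of (3.9).* Write $q=q_{\kappa'}$ and $p=a_{\kappa'}/\sigma'=\kappa'Pu_0/\sigma'$. Then $\kappa'u/\sigma'=p+qg'$. The two identities (3.7) give $(p+qg')^T(p+qg'-g')=\kappa'$, that is,

$$\|p\|^2+p^T(2q-I)g'=\kappa'+g'^Tq(I-q)g'.$$

By (3.10), $\|p\|^2+\sqrt\ell\,\|p\|\gtrsim\Sigma(\kappa)$. Since $\Sigma(\kappa)\gtrsim\ell^2$, we obtain $\|p\|^2\gtrsim\Sigma(\kappa)$. Now (3.12) gives

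$$\frac{\sigma'^2}{\kappa'}=\frac{\kappa'\|Pu_0\|^2}{\|p\|^2}\lesssim1.$$

Together with (3.9)–(3.11), this proves $V(\lambda)\lesssim\sqrt\ell$.

This bound fails with probability $O(n^{-17})$ under the unweighted Wishart law. By Theorem 2.1(c), its true conditional failure probability is $O(mn^{-17/2})=O(n^{-2})$. □

### 3.2 Exact stopping criteria

Call $x\succ0$ *centered* for $\lambda$ if

$$\eta(x,\lambda):=\big\|U_x^{1/2}(\lambda x+Wx)-e\big\|\le\tfrac1{50}.$$

We start from $\lambda_0=50\sqrt n\|A\|_F^2$ and $x=e/\sqrt{\lambda_0}$, which is centered. At every centered point, including this one, we test

$$x-A^+Ax\succ0,\tag{S1}$$

$$A^TAx\succ0,\tag{S2}$$

where $A^+$ is the pseudoinverse. If (S1) holds, its left side solves (H$_P$). If (S2) holds, $y=Ax$ solves (H$_D$).

An *iteration* tries to move from a centered pair $(x,\lambda)$ to a target $\lambda^+<\lambda$. Let $\bar t$ be the point of $[5/6,6/5]$ nearest to $t$, and put $h(t)=\bar t+1/\bar t$. With $G=U_x^{1/2}$, $M=G(\lambda^+I+W)G$ and $k=\lceil\log_2(20\sqrt n)\rceil$, compute

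$$z_0=e,\qquad z_j=(I+M)^{-1}h(z_{j-1}),\quad j=1,\dots,k.\tag{3.13}$$

We accept $Gz_k$ if it is centered for $\lambda^+$, and otherwise keep $(x,\lambda)$. The first step in (3.13) is the Newton step, and the others are correctors with the same matrix. Clipping amounts to extending the barrier quadratically outside an interval, a device used by Liu and Sidford [13].

The targets are chosen by bisection. Write $\lambda(t)=\lambda_0\exp(-t)$ and traverse the *stages* $[0,1],[1,2],\dots$ in turn. To traverse an interval, try one iteration from its left end to its right end. If the result is rejected, traverse the two halves recursively.

**Lemma 3.1 (Acceptance of long steps)** *An iteration over an interval $J$ is accepted if $\int_JV(\lambda(t))\,dt\le1/10$.*

*Proof* The Hessian of $\Phi_\lambda$ dominates $U_x^{-1}$, so its Newton decrement at $x$ is at most $\eta(x,\lambda)$. For a self-concordant function with decrement $\eta<1$, the minimizer is within local distance $\eta/(1-\eta)$ [16, Theorem 4.1.13]. Thus $\|G^{-1}x(\lambda)-e\|\le1/49$.

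Integrating $-Vx\preceq\dot x\preceq Vx$ over $J$ shows that the eigenvalues of $z^*=G^{-1}x(\lambda^+)$ lie in $[0.88,1.13]$. By (3.1), $Mz^*=(z^*)^{-1}$, so $z^*$ is a fixed point of (3.13).

The function $h$ is $\frac12$-Lipschitz and $\|(I+M)^{-1}\|\le1$. Hence $\|z_j-z^*\|\le0.13\sqrt n\,2^{-j}$. In particular, the eigenvalues of $z_k$ lie in $[5/6,6/5]$, and

$$\|Mz_k-z_k^{-1}\|=\|h(z_{k-1})-h(z_k)\|\le0.01.$$

Since $U_{Gz_k}=GU_{z_k}G$, we conclude that

$$\eta(Gz_k,\lambda^+)=\|U_{z_k}^{1/2}(Mz_k-z_k^{-1})\|\le0.012.\qquad\square$$

**Lemma 3.2 (Identification of the status)** *If $x$ is centered for some $\lambda<\lambda_*:=\delta^3/(8n^{5/2}\|A\|)$, then* (S1) *or* (S2) *holds.*

*Proof* Let $y=Ax$ and $s=\lambda x+A^Ty$. Centering gives $\frac12x^{-1}\preceq s\preceq2x^{-1}$, and hence $\lambda\|x\|^2+\|y\|^2\le2n$. We use Lemma 2.2(b) and $\delta\le\sqrt n\|A\|$.

If $0\notin A\mathcal B$, then $\lambda\|x\|^2\le2n^2\lambda/\delta^2<1/4$. Thus $\lambda x\prec\frac14x^{-1}$, and $A^Ty=s-\lambda x\succ0$.

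If $0\in A\mathcal B$, then $\|y\|\le n\sqrt{2\lambda}/\delta$, and so

$$\|x^{-1}\|_\infty\le2\|s\|\le4n\|A\|\sqrt{2\lambda}/\delta.$$

As $A\mathcal B$ contains the ball of radius $\delta$, we also have $\|A^+y\|\le\sqrt n\|y\|/\delta$. Therefore $\|A^+y\|\,\|x^{-1}\|_\infty\le\lambda/\lambda_*<1$, which implies (S1). □

### 3.3 Complexity of the criteria

**Theorem 3.2 (Complexity with (S1) and (S2))** *Let $\mathcal K\subset\mathbb R^n$ be a symmetric cone, and let $A$ be a standard Gaussian $m\times n$ matrix, $1\le m<n$. Almost surely, the method stops with a solution of* (H$_P$) *or* (H$_D$)*. The expected number of iterations, including rejected ones, is $O(\log^{3/2}n)$. The expected number of linear systems and spectral decompositions is $O(\log^{5/2}n)$.*

*Proof* By Lemma 3.2, the number $L$ of stages satisfies

$$L\le1+\log(\lambda_0/\lambda_*)\le7+3\log(n\|A\|_F/\delta).$$

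Markov's inequality and Lemma 2.2(a) give $\Pr\{\|A\|_F/\delta>nu^2\}\le u^{-2}+8n^{1/4}/u$ for $u>0$. Hence there is an absolute constant $C_2$ with

$$\mathbb E(L-C_2\log n)_+\le1/n.$$

Call a dyadic interval *steep* if the integral of $V$ over it exceeds $1/10$. By Lemma 3.1, only steep intervals are bisected. The number of iterations in a stage is therefore at most one plus twice the number of its steep intervals.

Since $V\le\sqrt n$, steep intervals are longer than $1/(10\sqrt n)$. They have $O(\log n)$ possible lengths, and every stage takes $O(\sqrt n)$ iterations. Consequently, an event of probability $O(n^{-1/2})$ contributes only $O(\log n)$ to the expected iteration count. We may discard such events, and we may assume that $n$ is large.

Suppose first that $m<\sqrt n$. The row space of $A$ is uniformly distributed, so

$$A^+Ae=\gamma e+\sqrt{n\gamma(1-\gamma)}\,u,$$

where $\gamma$ has the beta distribution with parameters $m/2$ and $(n-m)/2$, and $u$ is uniform on the unit sphere of $e^\perp$. Chi-square tail bounds and Lemma 2.1 give $\gamma\lesssim n^{-1/2}$ and $\|u\|_\infty\lesssim\sqrt{\ell/n}$ with probability $1-O(n^{-2})$. Then $\|A^+Ae\|_\infty<1$, and (S1) holds at the starting point.

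Now let $m\ge\sqrt n$, and consider the event

$$\mathcal G=\{\delta\ge\ell^4/\sqrt{mn},\ \ \|A\|_F\le2n\}.$$

By Lemma 2.2(a) and a chi-square tail bound, its complement has probability $O(\ell^4n^{-5/8})=O(n^{-1/2})$. On $\mathcal G$ we have $L=O(\log n)$, and $\lambda(t)\in[n^{-7},n^3]$ for $0\le t\le L$.

Let $\mathcal E$ be the set of $t\in[0,L]$ with $V(\lambda(t))>C_1\sqrt\ell$. Integrating Theorem 3.1 against $d\lambda/\lambda$ over the fixed range $[n^{-7},n^3]$ gives

$$\mathbb E\big[|\mathcal E|\,\mathbf 1_{\mathcal G}\big]=O(n^{-2}\log n).$$

Each stage contains $O(\sqrt\ell)$ dyadic intervals longer than $1/(20C_1\sqrt\ell)$. Any other steep interval meets $\mathcal E$ in a set of measure at least $1/(20\sqrt n)$, so there are at most $20\sqrt n|\mathcal E|$ of these of each length. The number of iterations is thus

$$O\big(L\sqrt\ell+\sqrt n\,|\mathcal E|\log n\big),$$

and its expectation over $\mathcal G$ is $O(\log^{3/2}n)$. Each iteration, with its tests, uses $O(\log n)$ linear systems and spectral decompositions. □

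**Corollary 3.1 (Exact detection of infeasibility)** *Let $\mathcal K\subset\mathbb R^n$ be symmetric, let $A$ be standard Gaussian with $1\le m\le n$, and fix $b\ne0$. In $O(\log^{3/2}n)$ expected iterations, with $O(\log^{5/2}n)$ expected linear systems, we find either $x\succ0$ with $Ax=b$, or $y$ with $A^Ty\prec0$ and $b^Ty=1$.*

*Proof* Draw an independent $\chi>0$ whose square is chi-square with $m$ degrees of freedom. Apply the method to $\hat A=[A,\,-\chi b/\|b\|]$ and the cone $\mathcal K\times\mathbb R_+$.

If $O$ is an independent Haar orthogonal matrix, then $O\hat A$ is standard Gaussian. The iterates and the tests depend on $\hat A$ only through $\hat A^T\hat A$, so Theorem 3.2 applies. Scaling a solution of (H$_P$) gives $x$. Dividing a solution $y$ of (H$_D$) by $b^Ty<0$ gives the certificate. □

We now return to the optimization problem.

**Theorem 3.3 (Complexity with (O1) and (O2))** *Let $\mathcal K$ be symmetric, $1\le m<n$ and $0<\varepsilon\le1\le\rho$. There is a method that reaches* (O1) *or* (O2) *on every input within the bound of Theorem 1.1. For standard Gaussian $(A,b,c)$, the expected number of linear systems it solves is*

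$$O\big(\log^{5/2}n+\log(\rho/\varepsilon)\big).$$

*Proof* Apply Corollary 3.1 to the constraints of (P), and then to the system $Ax=0$, $c^Tx=-1$, $x\succeq0$. The second run returns either a proof that (D) is infeasible or a $y$ with $c-A^Ty\succ0$.

Alternate the linear solves of these runs with those of the method in Theorem 1.1. Stop when that method stops, or when infeasibility is proved, which gives (O2) for every $\rho$. This at most doubles the worst-case count.

For Gaussian data, the instances in which (P) or (D) is infeasible contribute $O(\log^{5/2}n)$ to the expectation. We claim that both problems are feasible with probability $O(n^{-1/2})$. Since $\vartheta\le n$ and $\mathbb E(\log D-3\log n)_+=O(n^{-2})$, these remaining instances then contribute $O(\log(n\rho/\varepsilon))$, as required.

Let $v_0,\dots,v_n$ be the intrinsic volumes of $\mathcal K$. By [1], the Gaussian problem (P) is neither infeasible nor unbounded with probability $v_m$. It therefore suffices to show that $v_m=O(n^{-1/2})$.

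Let $\Pi$ be the projection onto $\mathcal K$. For standard Gaussian $g$, the law of $\|\Pi(g)\|^2$ is the mixture of the chi-square laws with $k$ degrees of freedom, with weights $v_k$ [14]. For $t>0$, the substitution $z=g+(t-1)\Pi(g)$ satisfies $\Pi(z)=t\Pi(g)$, and it gives

$$\mathbb E\det\big(I+(t-1)\Pi'(g)\big)=\mathbb E\exp\big(\tfrac12(1-t^{-2})\|\Pi(g)\|^2\big)=\sum_kv_kt^k.$$

Hence $v_k=\Pr\{Y=k\}$, where, given $g$, the variable $Y$ is a sum of independent Bernoulli variables whose means are the eigenvalues of $\Pi'(g)$.

If $n'\le n/2$, the scalar blocks contribute an independent binomial summand with parameters $n-n'$ and $1/2$. This gives $v_m=O(n^{-1/2})$.

If $n'>n/2$, note that the eigenvalue of $\Pi'(g)$ on $E_{ij}$ is $g_i/(g_i-g_j)$ when $g_i>0>g_j$. By property 3 of Lemma 2.1, the conditional variance of $Y$ is then $\gtrsim n$ with probability $1-O(n^{-2})$. A sum of independent Bernoulli variables with variance $\gtrsim n$ has point probabilities $O(n^{-1/2})$. This proves the claim. □

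## 4 Summary and future work

For every symmetric cone, the feasibility of a system with a Gaussian constraint matrix can be decided exactly with polylogarithmically many linear systems on average. The bound is uniform in the number of constraints, so it includes the range in which feasibility changes to infeasibility. Two questions remain open.

### 4.1 Problems that have optimal solutions

Theorem 3.3 averages over all Gaussian instances. It does not improve the time needed to reach (O1) conditionally on both problems being feasible. For models that are feasible by construction, the analogue of (3.4) contains a shift, and Step 4 of the proof of Theorem 3.1 would need a further estimate. We also make no claim about the speed of the usual self-dual central path.

### 4.2 Other distributions and other cones

Theorem 2.1 uses Gaussian entries in an essential way, but it does not use the symmetry of the cone. Symmetry enters through the spectral estimates and the corrector (3.13). It would be useful to know whether polylogarithmic bounds persist for sparse random matrices or for nonsymmetric cones.
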